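\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\title{Online Learning in the Sliding Window Model\\ by Halving the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Garg, Wang, Woodruff, and Zhou (SODA 2026) showed that with $n$ experts and $T\ge n$ days, two queries per day and $\polylog(T)$ memory suffice for regret $\sqrt{n|I|}\polylog(T)$ on every interval $I$ of days. We give a short, self-contained proof. We build a layer that takes a learner and halves its regret against every expert on every interval, up to an additive $\sqrt{n|I|}\polylog(T)$, and we stack about $\log_2 T$ such layers. Since a layer may lose a factor of two, it can use an eviction rule in which a stored expert is affected only by those sampled after it. This removes the circular dependence that complicates the earlier proofs. The algorithm has interval regret $O(\sqrt{n|I|}\log^5 T)$ with high probability and always uses $O(\log^4 T)$ words. The only result we quote is Azuma's inequality.
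\end{abstract}

\section{Introduction}

In online learning with experts, an algorithm follows one of $n$ experts on each of $T$ days. If it follows $i_t$ on day $t$, it pays a loss $\ell^t(i_t)\in[0,1]$. The losses are arbitrary but are fixed before the first day. The algorithm's \emph{regret} is its total loss minus that of the best single expert. Multiplicative weights has regret $O(\sqrt{T\log n})$~\cite{LW94}, but it reads and stores a number for every expert.

Srinivas, Woodruff, Xu, and Zhou~\cite{SWXZ22} asked what is possible with less memory, and showed that polylogarithmic memory forces regret $\tilde\Omega(\sqrt{nT})$. Peng and Zhang~\cite{PZ23} gave the first algorithm with sublinear memory and sublinear regret for worst-case losses. Peng and Rubinstein~\cite{PR23} then matched the lower bound up to polylogarithmic factors.

\paragraph{Sliding windows and interval regret.}
When only recent data matters, one wants small regret over the last $W$ days, at all times. More generally, the \emph{interval regret} on an interval $I\subseteq[T]$ is
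\[
\sum_{t\in I}\ell^t(i_t)-\min_{i\in[n]}\sum_{t\in I}\ell^t(i).
\]
An algorithm that sees only its own loss cannot keep this quantity near $\sqrt{|I|}$ for all $I$~\cite{DGS15}. Lu et al.~\cite{LZC24} showed that seeing one more loss per day is enough, with memory linear in $n$. The main theorem of Braverman, Garg, Wang, Woodruff, and Zhou~\cite[Theorem~1]{BGW26} lowers the memory to $\polylog(T)$. Their proof adapts the whole construction of~\cite{PR23} to estimated losses and runs copies of it inside the algorithm of~\cite{LZC24}.

We know of no other proof of this theorem. Later work treats a single query and regret over the whole horizon. With polylogarithmic memory, Brukhim, Cesa-Bianchi, and Ciliberto~\cite{BCC26} obtain regret $\tilde O(n^{1/3}T^{2/3})$, and Xing et al.~\cite{XWH26} report a machine-checked bound of $\tilde O(\sqrt{nT})$ in expectation. Both build on the learner of~\cite{PR23}.

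\subsection{Our Contributions}

We prove the theorem of~\cite{BGW26} from first principles, in the following explicit form.

\begin{theorem}\label{thm:main}
There is an algorithm for $n$ experts and $T\ge n$ days that makes two queries per day, always uses $O(\log^4T)$ words of memory, and has the following guarantee. For every constant $c>0$ and every loss sequence fixed in advance, with probability at least $1-(nT)^{-c}$, all intervals $I\subseteq[T]$ simultaneously have interval regret $O(\sqrt{n|I|}\log^5T)$.
\end{theorem}

Taking $|I|=W$ gives the sliding window result.

\begin{corollary}
With the same probability, the algorithm has regret $O(\sqrt{nW}\log^5T)$ on every window of $W$ days, for every $W\le T$. It uses $O(\log^5T)$ bits.
\end{corollary}

Taking $I=[T]$ gives a short proof that polylogarithmic memory suffices for regret $\tilde O(\sqrt{nT})$, as first shown in~\cite{PR23}. Our contribution is the algorithm and its analysis. We have not tried to optimize the powers of $\log T$.

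\section{Technical Overview}

\subsection{Difficulties in the Existing Approach}

The algorithms of~\cite{PZ23,PR23,BGW26} add random experts to a small pool and evict those that are no longer useful. The analysis asks what would happen if the best expert $i$ were sampled at a given time. If $i$ would later be evicted, then the pool did about as well as $i$ in the meantime. If $i$ would survive, the time is called bad. There should be only $\tilde O(n)$ bad times, because each one leaves a copy of $i$ in the pool with probability $1/n$.

\paragraph{The argument is circular.}
Sampling $i$ changes which other experts are evicted, and hence which times are bad. To deal with this, \cite{PR23,BGW26} let only a random filter set evict others, estimate the pool size by sampling, and distinguish active from passive experts. Bounding the pool size then takes a delicate induction over repeated rounds of filtering.

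\paragraph{Several further stages are needed.}
To reach $\sqrt{nT}$, these works run threads with different epoch lengths that inherit each other's pools. They choose an expert by two nested levels of an interval algorithm based on SQUINT~\cite{KE15}. For interval regret, \cite{BGW26} run a copy of all this for each dyadic length under one more master algorithm. Our proof needs no filters, size estimates, or threads, and it treats every interval directly.

\subsection{The Layered Algorithm}

\paragraph{Half of the advantage is enough.}
A layer receives the recommendations of a baseline learner. We ask only that it collect half of the advantage that any expert has over this baseline. The layer then serves as the baseline of the next one. Since regret never exceeds $T$, about $\log_2T$ layers suffice.

\paragraph{Only younger experts evict.}
A layer samples one expert per day. Its score is its estimated advantage over the baseline since it was sampled. At scheduled times, we evict it if the next younger survivor has roughly half its score or more. The surviving scores grow geometrically with age, so the pool is small. An eviction is also harmless: following the baseline and then the younger expert collects half of the evicted expert's advantage. Finally, no sample influences the scores or evictions of later samples. We can therefore count the bad times by revealing the samples from last to first.

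\paragraph{Relation to earlier ideas.}
The sampled pool comes from~\cite{PZ23}. The dyadic eviction schedule, the bound on bad times through the pool size, and the walk from one hypothetical eviction to the next are simplified forms of ideas in~\cite{PR23}. Learning only from the second query follows~\cite{LZC24,BGW26}. Keeping geometrically spaced values is the idea behind sliding window histograms~\cite{DGIM02,BO07}. To choose within a pool we use the Prod update~\cite{CMS07} with several learning rates~\cite{GSE14,DGS15}, and rounding the weights up plays the role of fixed share~\cite{HW98}. Chains of learners that each improve on the previous one appear in~\cite{KP11,BHKL15,AFK26}. In particular, Asi et al.~\cite{AFK26} bet on experts that lead a baseline, in a model without a memory bound. An independent reference learner is also used in~\cite{XWH26}. To our knowledge, the one-directional eviction rule and the halving lemma it yields (Lemma~\ref{lem:halve}) are new.

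\section{Preliminaries}

\paragraph{Notation.}
Intervals are sets of consecutive days. For an expert $i$ we write $\calL^J(i)=\sum_{t\in J}\ell^t(i)$, and for a sequence of experts $a=(a_t)$ we write $\calL^J(a)=\sum_{t\in J}\ell^t(a_t)$. Let $\lambda(t)$ be the largest power of two dividing $t$. We assume $2\le n\le T$ and set
\[
K=\lfloor\log_2T\rfloor+1,\qquad M=K(K^2+1).
\]
Thus $T<2^K$. A bound holds \emph{with high probability} if, for every constant $c$, it fails with probability at most $T^{-c}$ once its hidden constants are large enough in terms of $c$. Since $n\le T$, this notion is preserved by union bounds over $\poly(nT)$ events.

\subsection{The Model}

An oblivious adversary fixes all losses $\ell^t(i)\in[0,1]$. The algorithm knows $n$ and $T$. On each day it plays one expert and pays that expert's loss. It sees this loss and the loss of one more expert of its choice.

A word has $O(\log T)$ bits, and the algorithm can draw a uniform integer from any range that fits in a word. We assume that losses are multiples of $1/T$. Rounding them down to this form changes each interval regret by at most $1$.

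\subsection{A Concentration Inequality}

\begin{proposition}[Azuma's inequality~\cite{Azu67}]\label{prop:azuma}
If $X_1,\dots,X_m$ is a martingale difference sequence with $|X_t|\le M$, then for every $y>0$,
\[
\Pr\left[|X_1+\dots+X_m|>yM\sqrt m\right]\le2\exp(-y^2/2).
\]
\end{proposition}

\section{Our Building Block: A Layer That Halves the Regret}\label{sec:layer}

The algorithm has $K$ layers. On day $t$, a layer receives an expert $b_t$, its \emph{baseline}, and recommends an expert $a_t$.

Each layer keeps its own pool of \emph{entries}. An entry is named by the day $u$ on which it was created, so larger names are younger. It holds an expert $e_u$ and a score $s(u)$. Different entries may hold the same expert. Let $\calP_t$ be the pool after the evictions of day $t$, with $\calP_0=\emptyset$.

The layer's \emph{options} on day $t$ are the elements of $\{0\}\cup\calP_t$. Option $0$ proposes the expert $h_t(0)=b_t$ and has \emph{rank} $0$. An entry $u$ proposes $h_t(u)=e_u$ and has rank $|\{v\in\calP_t:v\ge u\}|$. Each option $x$ has a weight $w(x,\eta)$ for each \emph{rate} $\eta\in\{2^{-1},\dots,2^{-K}\}$. Every weight starts at $1$, and an evicted entry is deleted along with its weights.

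Algorithm~\ref{alg:layer} describes a layer. Algorithm~\ref{alg:main} connects the layers and shares the second query among them.

\begin{algorithm}[!htb]
\caption{One layer on day $t$}\label{alg:layer}
\begin{algorithmic}[1]
\Procedure{Recommend}{$b_t$}
\State Add entry $t$ to the pool, with a uniformly random $e_t\in[n]$ and $s(t)=0$. Set $v\gets t$.
\For{each entry $u$ with $t-\lambda(t)<u<t$, from youngest to oldest}
\State \textbf{if} $s(u)\le 2s(v)+1$ \textbf{then} evict $u$ \textbf{else} $v\gets u$.\label{line:evict}
\EndFor
\State Draw an option $x$ with probability $p_t(x)\propto\sum_\eta\eta\,w(x,\eta)$, and return $a_t=h_t(x)$.\label{line:draw}
\EndProcedure
\Procedure{Update}{$z_t$}
\State $s(u)\gets s(u)+z_t(0)-z_t(u)$ for each $u\in\calP_t$.
\State Let $\bar z_t=\sum_xp_t(x)z_t(x)$, and let $r_t(x)=\bar z_t-z_t(x)$ for each option $x$.
\State $w(x,\eta)\gets\lceil w(x,\eta)(1+\eta\,r_t(x))\rceil$ for each option $x$ and rate $\eta$.
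\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htb]
\caption{The two-query algorithm on day $t$}\label{alg:main}
\begin{algorithmic}[1]
\State Let $i^0_t=1$. For $k=1,\dots,K$, let $i^k_t$ be the output of \textsc{Recommend}$(i^{k-1}_t)$ in layer $k$.
\State Play $i_t=i^K_t$. \Comment{The loss seen here is never used}
\State Set $z_t(x)=0$ for every option $x$ of every layer.
\State Draw a \emph{probe} $(k,j)$ uniformly from the $M$ pairs in $[K]\times\{0,1,\dots,K^2\}$.
\If{layer $k$ has an option $x$ of rank $j$}
\State Query $h_t(x)$ and set $z_t(x)=\ell^t(h_t(x))$ in layer $k$. \Comment{The second query}
\EndIf
\State Run \textsc{Update} in every layer, each with its own $z_t$.
\end{algorithmic}
\end{algorithm}

The randomness consists of the sampled experts, the probes, and the coins used in Line~\ref{line:draw} of Algorithm~\ref{alg:layer}. All of these choices are independent. For the rest of this section we fix one layer.

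\subsection{Memory analysis}

\begin{lemma}\label{lem:pool}
For every day $t$, we have $|\calP_t|\le K^2$.
\end{lemma}
\begin{proof}
List the entries of $\calP_t$ that lie in $(t-\lambda(t),t]$ from youngest to oldest. By Line~\ref{line:evict}, their scores before the update of day $t$ are at least $0,1,3,7,\dots$ in turn. A score grows by at most $1$ per day, so these scores are at most $T-1<2^K-1$. Hence the list has at most $K$ entries. All other entries of $\calP_t$ belong to $\calP_{t-\lambda(t)}$, so $|\calP_t|\le K+|\calP_{t-\lambda(t)}|$. Subtracting $\lambda(t)$ removes a one from the binary expansion of $t$, and there are at most $K$ ones.
\end{proof}

\begin{lemma}\label{lem:weights}
The weights of the layer are always positive integers with sum at most $3MT$.
\end{lemma}
\begin{proof}
They stay positive because $|\eta\,r_t(x)|\le1/2$. Before rounding, an update changes their sum by $\sum_{x,\eta}\eta\,w(x,\eta)r_t(x)$, which is proportional to $\sum_xp_t(x)r_t(x)=0$. The sum starts at $K\le M$. On each day the new entry adds $K$, and rounding adds at most $K(K^2+1)=M$ by Lemma~\ref{lem:pool}.
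\end{proof}

\subsection{Regret analysis}

We begin with a standard step: the estimates are accurate, and the layer keeps up with each of its options.

\begin{lemma}\label{lem:track}
There is a value $\Delta=O(M\sqrt K)$, with $\Delta\ge M$, such that for every fixed choice of the sampled experts the following holds with high probability. Whenever $x$ is an option throughout an interval $J$,
\begin{align}
\Bigl|M\sum_{t\in J}z_t(x)-\calL^J(h(x))\Bigr|&\le\Delta\sqrt{|J|},\label{eq:estimate}\\
\calL^J(a)-\calL^J(h(x))&\le\Delta\sqrt{|J|}.\label{eq:track}
\end{align}
\end{lemma}
\begin{proof}
Condition on the days before $t$ and on $b_t$. This determines $\calP_t$, $h_t$, and $p_t$. By Lemma~\ref{lem:pool}, each option is probed with probability exactly $1/M$. Therefore
\[
Mz_t(x)-\ell^t(h_t(x))\qquad\text{and}\qquad M\bar z_t-\ell^t(a_t)
\]
are martingale differences bounded by $M$, where we take the first to be $0$ on days when $x$ is not an option. Apply Proposition~\ref{prop:azuma} and a union bound over $x\in\{0,\dots,T\}$ and all intervals. With high probability, each of these sequences sums to $O(M\sqrt{K|J|})$ in absolute value over every $J$. This proves \eqref{eq:estimate}, and it gives
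\[
\calL^J(a)-\calL^J(h(x))\le M\sum_{t\in J}r_t(x)+O(M\sqrt{K|J|}).
\]

It remains to show that $\sum_{t\in J}r_t(x)\le O(\sqrt{K|J|})$. This is trivial if $|J|<K$. By Lemma~\ref{lem:weights}, each weight $w(x,\eta)$ is at least $1$ at the start of $J$ and at most $3MT$ at its end. Since we round up, $\prod_{t\in J}(1+\eta\,r_t(x))\le3MT$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
\[
\sum_{t\in J}r_t(x)\le\frac{\ln(3MT)}{\eta}+\eta|J|
\]
for every rate $\eta$. If $|J|\ge K$, some rate is within a factor of two of $\sqrt{K/|J|}$. That rate gives the claim, as $\ln(3MT)=O(K)$.
\end{proof}

To compare the layer with an expert that it may never have sampled, we use the fact that entries influence each other in only one direction. The \emph{history} of an entry consists of its ranks, its scores, and its eviction day, if any. It does not include its weights.

\begin{observation}\label{obs:oneway}
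Fix the probes and all randomness of the lower layers. Then $b_1,\dots,b_T$ are fixed, and the history of entry $u$ is a function of $e_u,e_{u+1},\dots,e_T$.
\end{observation}
\begin{proof}
The losses are fixed in advance, and no layer receives anything from a higher layer or from the played expert. So the baseline is fixed. Now use downward induction on $u$. The rank of $u$ is determined by which younger entries are present. The daily change in its score is determined by that rank, the probe, $b_t$, and $e_u$. Its eviction tests fall on prescribed days and compare its score with that of the next younger surviving entry.
\end{proof}

For a day $u$ and an expert $i$, define the \emph{$(u,i)$-run} to be the execution in which this layer's sample $e_u$ is replaced by $i$ and all other randomness is unchanged. By Observation~\ref{obs:oneway}, the baseline and the histories of all entries $v>u$ are the same in the $(u,i)$-run as in the real run.

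\begin{lemma}\label{lem:bad}
Fix an expert $i$ and a day $d$. Call a day $u\le d$ \emph{bad} if $u\in\calP_d$ in the $(u,i)$-run. With high probability, there are $O(nK^2)$ bad days.
\end{lemma}
\begin{proof}
Condition on the probes and the lower layers. Let $Y_u$ be the indicator that $u$ is bad, and let $Z_u=Y_u\cdot\mathbf 1[e_u=i]$. If $Z_u=1$, then the $(u,i)$-run is the real run, so $u\in\calP_d$ in the real run. Hence $\sum_uZ_u\le K^2$ by Lemma~\ref{lem:pool}.

By Observation~\ref{obs:oneway}, $Y_u$ is a function of $e_{u+1},\dots,e_T$. So $F_u=2^{-Z_u}\exp(Y_u/(2n))$ is a function of $e_u,\dots,e_T$, and
\[
\E[F_u\mid e_{u+1},\dots,e_T]=\Bigl(1-\frac{Y_u}{2n}\Bigr)\exp\Bigl(\frac{Y_u}{2n}\Bigr)\le1.
\]
Averaging over $e_1$, then $e_2$, and so on gives $\E[F_1\cdots F_d]\le1$. Thus $\E[\exp(\sum_uY_u/(2n))]\le2^{K^2}$. By Markov's inequality, $\sum_uY_u$ exceeds $2n(K^2+c\ln T)$ with probability at most $T^{-c}$.
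\end{proof}

We can now prove the main lemma.

\begin{lemma}[Halving]\label{lem:halve}
With high probability, for every interval $I$ and every expert $i$,
\[
\calL^I(a)-\calL^I(i)\le\tfrac12\bigl(\calL^I(b)-\calL^I(i)\bigr)+O\bigl(K^5\sqrt{n|I|}\bigr).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:track} holds for every choice of the sampled experts. By a union bound, we may therefore assume its conclusion in the real run and in all $nT$ of the $(u,i)$-runs. We also assume the conclusion of Lemma~\ref{lem:bad} for all $i$ and $d$.

Fix $I$ and $i$, and define bad days with $d$ equal to the last day of $I$. We will cut $I$ into $O(nK^3)$ pieces $J$, each satisfying
\begin{equation}\label{eq:piece}
\calL^J(a)\le\tfrac12\calL^J(b)+\tfrac12\calL^J(i)+6\Delta\sqrt{|J|}.
\end{equation}
Summing \eqref{eq:piece} then proves the lemma, since $\sum_J\sqrt{|J|}=O(\sqrt{nK^3|I|})$ by Cauchy--Schwarz and $\Delta=O(K^{7/2})$.

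\paragraph{Cutting the interval.}
Start with $u$ equal to the first day of $I$. If $u$ is bad, cut off the piece $\{u\}$ and move to $u+1$. Otherwise, entry $u$ is evicted in the $(u,i)$-run on some day $\tau\in(u,d]$. In that case cut off the piece $[u,\tau)$ and \emph{jump} to $\tau$. Day $d$ is always bad, so the process ends with the piece $\{d\}$.

In a jump, the eviction schedule gives $\tau-\lambda(\tau)<u<\tau$. So $u$ is not a multiple of $\lambda(\tau)$, which means that $\lambda(u)<\lambda(\tau)$. Since $\lambda$ takes only $K$ values on $[T]$, there are at most $K-1$ jumps in a row. The number of pieces is therefore at most $K$ times the number of bad days, which is $O(nK^3)$ in total.

\paragraph{Bounding one piece.}
Inequality \eqref{eq:piece} is trivial for a single day. Consider a jump with piece $J=[u,\tau)$, and put $\delta=\Delta\sqrt{|J|}\ge M$. In the $(u,i)$-run, Line~\ref{line:evict} on day $\tau$ finds $s(u)\le2s(v)+1$ for some entry $v\in\calP_\tau$ with $v>u$. Let $J'=[v,\tau)$, which is empty if $v=\tau$, and let
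\[
G=\calL^{J'}(b)-\calL^{J'}(e_v)
\]
be the true advantage of $v$ over the baseline. At that moment $s(u)=\sum_{t\in J}(z_t(0)-z_t(u))$ and $s(v)=\sum_{t\in J'}(z_t(0)-z_t(v))$. So \eqref{eq:estimate}, applied in the $(u,i)$-run, gives
\begin{equation}\label{eq:half}
\calL^J(b)-\calL^J(i)\le Ms(u)+2\delta\le2Ms(v)+3\delta\le2G+7\delta.
\end{equation}
The baseline, the expert $e_v$, and the history of $v$ are the same in the real run. In particular, $G$ is unchanged, and $v$ is an option throughout $J'$ there too. Now apply \eqref{eq:track} in the real run, to option $0$ on $[u,v)$ and to option $v$ on $J'$:
\[
\calL^J(a)\le\calL^{[u,v)}(b)+\calL^{J'}(e_v)+2\delta=\calL^J(b)-G+2\delta.
\]
Substituting the lower bound on $G$ from \eqref{eq:half} proves \eqref{eq:piece}.
\end{proof}

\section{Interval Regret with Two Queries and Polylogarithmic Memory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
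Algorithm~\ref{alg:main} plays one expert and queries at most one more on each day.

By Lemma~\ref{lem:pool}, each of the $K$ layers stores $O(K^2)$ options, each with $O(K)$ numbers. Scores are multiples of $1/T$ in $[-T,T]$, and weights are integers of size at most $3MT$ by Lemma~\ref{lem:weights}. Every $p_t(x)$ and $r_t(x)$ is thus a ratio of $O(\log T)$-bit integers. So the algorithm can be carried out exactly in $O(K^4)$ words.

For the regret, with high probability Lemma~\ref{lem:halve} holds in all $K$ layers. On this event, take any interval $I$ and expert $i$, and let $R_k=\sum_{t\in I}(\ell^t(i^k_t)-\ell^t(i))$. Layer $k$ has $b_t=i^{k-1}_t$ and $a_t=i^k_t$, so
\[
R_k\le\tfrac12R_{k-1}+O\bigl(K^5\sqrt{n|I|}\bigr)\qquad\text{for }k=1,\dots,K.
\]
Since $R_0\le T<2^K$, the regret of the played sequence against $i$ on $I$ is
\[
R_K\le1+\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)\cdot O\bigl(K^5\sqrt{n|I|}\bigr)=O\bigl(\sqrt{n|I|}\log^5T\bigr).
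\]
With suitable hidden constants, the failure probability is at most $T^{-2c}\le(nT)^{-c}$.
\end{proof}

\end{document}
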